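# A Logarithmic Law for the Size of Temporary Memory in Incremental Projection Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under uncorrelated noise, incremental projection learning reproduces batch learning by storing an operator with $\mu^2$ entries, where $\mu$ is the dimension of the function space. Many other methods keep a temporary memory of $k$ training examples instead. This paper studies how much generalization capability they must lose, for white noise and worst-case input sequences of length $m\ge\mu^4$. Let $\rho=\mu\log m/k$.

First, for $k\ge\mu$, the error is forced to exceed the batch error by a factor $1+c\min(\rho,\sqrt\rho)$, provided that $k\log m$ and the number of additional bits total at most $c\mu^2/\sqrt{1+\rho}$. This holds for arbitrary learners that store only examples and bits, and for linear learners that also have unlimited exact registers. Hence no such memory of $o(\mu^{3/2})$ examples and $o(\mu^2)$ bits stays within a constant factor of batch learning for all $m$.

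Second, a randomized linear method attains the factor $1+O(\rho)$ when $k\ge C\mu\log^2m$. For $C\mu\log^2m\le k\le c\mu^2/\log m$, the best factor that a linear learner can guarantee with constant probability is therefore $1+\Theta(\mu\log m/k)$.

Finally, for polynomially conditioned inputs, the optimal factor in the same range is $1+\Theta(\mu\log\log m/k)$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$, $\mu$ | function space and its dimension |
| $m$ | number of training examples |
| $k$, $b$ | numbers of stored examples and additional bits |
| $\psi_t$ | sampling function of the $t$-th example |
| $A_t$, $V_t$ | sampling operator for $t$ examples, and $A_t^*A_t$ |
| $P_t$ | orthogonal projection onto the range $\mathcal R(A_t^*)$ |
| $f$, $f_t$, $\hat f_t$ | target, batch result, incremental result |
| $J_G$ | generalization error |
| $\lambda$ | bound on the total leverage per dimension |
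| $A^\dagger$ | Moore–Penrose inverse |
| $g\otimes g$ | the operator $v\mapsto\langle v,g\rangle g$ |
| $\preceq$ | order of self-adjoint operators |
| $c$, $C$ | small and large absolute constants |

## 1 Introduction

An incremental learner has to decide what to remember before it knows the future inputs. Sugiyama and Ogawa (2001a, 2001b) showed that incremental projection learning (IPL) agrees with batch learning at every finite sample size. With uncorrelated noise it needs only $O(\mu^2)$ numbers. They contrasted this with methods that retain a fixed number of training examples in a temporary memory, for which no optimality guarantee was available. They also observed that an example which looks redundant on arrival can matter later.

Such a memory is now called a replay buffer. The question behind their comparison is how large it must be to give nearly the batch error, and whether that size can be independent of the number of examples.

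For independent and identically distributed inputs, asymptotic efficiency needs no stored examples (Polyak & Juditsky, 1992; Amari, 1998). These results do not cover arbitrary input sequences. Li et al. (2025) analyzed memory and accuracy for regularization with two tasks, and listed the corresponding question for replay as open. Hung et al. (2026) studied a fixed coreset for cyclic noiseless tasks.

The closest algorithms come from row sampling and resparsification (Kelner & Levin, 2013; Cohen et al., 2016; Kyng et al., 2017; Goranci et al., 2026). They approximate the Gram operator with nearly linearly many inputs. Least squares on $k$ sampled examples, however, typically has about $m/k$ times the batch variance (Raskutti & Mahoney, 2016). Iterative sketching removes this loss by reading the data again (Pilanci & Wainwright, 2016).

Lower bounds for streaming regression and continual learning usually count bits (Dagan et al., 2019; Chen et al., 2022; Xu, 2026). A quadratic bound on bits says nothing about a learner that may keep $\mu$ whole examples of dimension $\mu$.

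This paper gives three results, for finite-dimensional spaces and white noise.

- Section 3 proves a lower bound that counts each stored example as one unit. The loss accumulates over all time scales of the input sequence, so it grows with the length of the sequence.
- Section 4 gives a one-pass method with a loss of the same order when $k\ge C\mu\log^2m$.
- Section 5 combines the two into a law that is sharp up to constants, for linear learners with $m\ge\mu^4$ and $C\mu\log^2m\le k\le c\mu^2/\log m$.

## 2 Formulation of the problem

### 2.1 Batch projection learning

Let $H$ be a real reproducing kernel Hilbert space of dimension $\mu$. The training examples are $(x_t,y_t)$ for $1\le t\le m$, where $m\ge16$ and
$$y_t=f(x_t)+n_t=\langle f,\psi_t\rangle+n_t .$$
The inputs are arbitrary but fixed in advance. The noise variables are uncorrelated, with mean zero and variance one. Known unequal variances reduce to this case by rescaling. The symbol $\log$ denotes the natural logarithm.

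Let $A_tf=(f(x_i))_{i\le t}$ and $V_t=\sum_{i\le t}\psi_i\otimes\psi_i$. Batch projection learning applies $X_t=V_t^\dagger A_t^*$ to the outputs, and its result is denoted by $f_t$. For any result $\hat f$, let $J_G[\hat f]=E_n\|\hat f-f\|^2$, where $E_n$ averages over the noise. Thus
$$J_G[f_t]=\|f-P_tf\|^2+\operatorname{tr}V_t^\dagger .$$

**Proposition 1 (Gauss–Markov)** *If $\hat XA_t=P_t$, then*
$$\hat X\hat X^*-V_t^\dagger=(\hat X-X_t)(\hat X-X_t)^*. \tag{1}$$
*For every $f$, the trace of this operator is the amount by which the error of $\hat X$ exceeds $J_G[f_t]$.*

This follows from $\hat XX_t^*=\hat XA_tV_t^\dagger=V_t^\dagger$.

### 2.2 Learners with a temporary memory

A learner may know $m$, the current time and a random seed independent of the data. Its rules are measurable. Computation within a step is unrestricted, and only what is carried between steps is counted.

**Definition 1** A *$(k,b)$-memory* consists of at most $k$ training examples and a string of $b$ bits. At each step it is updated from its old contents and the new example. A discarded example cannot be recovered. Two types of learner are considered.

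(a) A *finite learner* updates such a memory by an arbitrary rule and outputs an arbitrary function of it.

(b) A *linear learner* keeps only inputs and bits in this memory and updates it without using the outputs. It also keeps an exact real vector $z_t$ of any finite dimension, with
$$z_0=0,\qquad z_t=F_tz_{t-1}+y_ta_t,\qquad \hat f_t=G_tz_t .$$
Here $F_t$, $a_t$ and $G_t$ are arbitrary functions of the old memory, $x_t$, the time and the seed.

Type (a) allows selection by training error and nonlinear models stored in finite precision. Type (b) allows exact gradient or Newton steps for squared loss on replayed examples, and $z_t$ may contain all past outputs. Neither type can store the real operator $V_t$ for free.

**Definition 2** An input sequence is *$\lambda$-admissible* if
$$\sum_{t=1}^m\langle V_t^\dagger\psi_t,\psi_t\rangle\le\lambda\mu .$$

The summands are the online leverage scores of Cohen et al. (2016). They equal one when $\psi_t\notin\mathcal R(A_{t-1}^*)$ and are smaller otherwise. These are the two cases in the bias–variance classification of Sugiyama and Ogawa (2001b).

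Every sequence is $m$-admissible. If $V_{t-1}$ is invertible, the determinant formula for a rank-one update gives
$$\langle V_t^{-1}\psi_t,\psi_t\rangle\le\log\frac{\det V_t}{\det V_{t-1}}. \tag{2}$$
Call a sequence *polynomially conditioned* if it starts with an orthonormal basis and all $\|\psi_t\|\le m^5$. By eq.(2), such a sequence is admissible with $\lambda=O(\log m)$.

From now on, put
$$\rho=\frac{\mu\log\lambda}{k}.$$

## 3 Unavoidable loss of generalization capability

**Theorem 1** *Let $H$ be the Euclidean space of linear functions on $\mathbb R^\mu$, and let the noise be independent standard Gaussian. Suppose that*
$$m\ge\mu^4,\qquad C\log m\le\lambda\le m,\qquad k\ge\mu,\qquad b+k\log m\le\frac{c\mu^2}{\sqrt{1+\rho}}. \tag{3}$$
*For every finite or linear learner with a $(k,b)$-memory, there is a $\lambda$-admissible input sequence with invertible $V_m$ such that, with probability greater than $1/2$ over the seed,*
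$$E_fJ_G[\hat f_m]>\bigl(1+c\min(\rho,\sqrt\rho)\bigr)J_G[f_m]. \tag{4}$$
*Here $E_f$ averages over a standard Gaussian target, and $J_G[f_m]=\operatorname{tr}V_m^{-1}$ does not depend on the target.*

Appendix A contains the proof. The idea is to split the target into two parts, $u$ and $\xi$. During one phase of learning, the inputs confound $u$ with a group of coordinates of $\xi$ through a hidden matrix. The next phase does not involve that group. After that, the group is measured much more accurately.

At that moment batch learning corrects its estimate of $u$. The correction needs the hidden matrix, which only the old inputs reveal. The construction runs about $\log\lambda$ such processes at once, on different time scales. Every example takes part in all of them, but at the relevant times a stored example helps with only one. The memory must therefore be divided among the scales, while their losses add up.

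**Corollary 1** *For every $R>1$ there is $c_R>0$ with the following property for all large $\mu$. In the setting of Theorem 1, every finite or linear learner with $k\le c_R\mu^{3/2}$ and $b\le c_R\mu^2$ satisfies $E_fJ_G[\hat f_m]>R\,J_G[f_m]$, with probability greater than $1/2$, for some $m$ and some input sequence.*

To see this, enlarge $k$ to $\lfloor c_R\mu^{3/2}\rfloor$. Put $\rho_0=(R/c)^2$ and $m=\lambda=\lceil e^{\rho_0k/\mu}\rceil$. Then $\rho_0\le\rho\le2\rho_0$ and $k\log m\le2\rho_0c_R^2\mu^2$. Hence eq.(3) holds when $c_R$ is small and $\mu$ is large.

## 4 Projection learning with a temporary memory

This section gives a linear learner made of a rough pilot and a correction. It uses three sets of stored inputs, driven by independent parts of the seed.

### 4.1 The pilot

The pilot keeps a function $\bar f$, initially zero, and at most $k/2$ inputs with weights $w_i$. Let $W=\sum_iw_i\psi_i\otimes\psi_i$ and $\gamma=1/(24\log_2m)$. The example $(x_t,y_t)$ is processed as follows.

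1. Store $x_t$ with weight one. With the enlarged $W$, set
$$\bar f_t=\bar f_{t-1}+\bigl(y_t-\bar f_{t-1}(x_t)\bigr)W^\dagger\psi_t. \tag{5}$$
2. While more than $k/2$ inputs are stored, choose one that minimizes $w_i\langle W^\dagger\psi_i,\psi_i\rangle$. Double its weight with probability $(1-\gamma)/2$, and delete it otherwise. If it has already been doubled $\lceil3\log_2m\rceil$ times, delete it without a toss.

Eq.(5) is the simple form of IPL with $W$ in place of $V_t$. Step 2 is resparsification (Kyng et al., 2017) with a slightly unfair coin. The bias of the coin is what controls the noise in $\bar f_t$. Write $W_t$ for $W$ at the end of step $t$.

### 4.2 The correction

Let $K=k/(1000\mu)$ and $\hat\tau_i(t)=2\langle W_t^\dagger\psi_i,\psi_i\rangle$. Let $[a]$ be the smallest integer power of two that is at least $a$, with $[0]=0$. Put $p_i(i-1)=1$ and, for $t\ge i$,
$$\phi_i=\min\Bigl\{1,\Bigl[\frac{K\hat\tau_i(i)}{\lambda}+\frac1m\Bigr]\Bigr\},\qquad p_i(t)=\min\bigl\{p_i(t-1),\max(\phi_i,[K\hat\tau_i(t)])\bigr\}. \tag{6}$$

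Two independent samples of inputs are maintained. Each new input enters both. At step $t$, every member $x_i$ survives independently with probability $p_i(t)/p_i(t-1)$. Let $v_i(t)$ be $1/p_i(t)$ if $x_i$ is in the first sample and zero otherwise, with $v_i(i-1)=1$. Put $S_t=\sum_{i\le t}v_i(t)\psi_i\otimes\psi_i$, and define $S_t'$ in the same way from the second sample.

Starting from $g_0=0$, set
$$g_t=g_{t-1}+y_t\psi_t+\sum_{i\le t}\bigl(v_i(t)-v_i(t-1)\bigr)\bar f_t(x_i)\psi_i, \tag{7}$$
$$\hat f_t=\bar f_t+S_t'^{\,\dagger}(g_t-S_t\bar f_t). \tag{8}$$
If either sample ever exceeds $k/4$ inputs, discard both and output $\bar f_t$ from then on.

The pilot acts as a control variate, as in variance-reduced gradient methods (Johnson & Zhang, 2013) and iterative sketching. No example has to be read again.

**Theorem 2** *Let $\lambda\ge2$ and $k\ge C\mu\log^2m$. The method above is a linear learner with at most $k$ stored inputs, $O(k\log\log m)$ bits and $2\mu$ real registers. Its learning operators always satisfy $\hat X_tA_t=P_t$. For every $\lambda$-admissible sequence there is a set $\Omega$ of seeds, of probability at least $1-1/m$, such that for all $t\le m$,*
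$$E\bigl[1_\Omega(\hat X_t\hat X_t^*-V_t^\dagger)\bigr]\preceq C\rho\,V_t^\dagger. \tag{9}$$

Appendix B contains the proof. The bias is exactly that of batch projection learning, and eq.(9) bounds the extra variance in every direction.

## 5 The optimal size of temporary memory

Say that a learner *achieves $\epsilon$* if, for each $\lambda$-admissible sequence, with probability at least $1/2$ over the seed,
$$J_G[\hat f_m]\le(1+\epsilon)J_G[f_m]\quad\text{for all }f\in H.$$
Let $\epsilon^*$ be the infimum of the values that linear learners with a $(k,b)$-memory can achieve in every space of dimension $\mu$.

**Theorem 3** *Suppose that $m\ge\mu^4$, $C\log m\le\lambda\le m$, $C\mu\log^2m\le k\le c\mu^2/\log m$ and $Ck\log\log m\le b\le c\mu^2$. Then*
$$\epsilon^*=\Theta\Bigl(\frac{\mu\log\lambda}{k}\Bigr).$$

The upper bound follows by taking traces in eq.(9) and applying Proposition 1 and Markov's inequality. The lower bound is Theorem 1, since $\rho\le1$ here.

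For unrestricted inputs, take $\lambda=m$. Within the stated range, relative excess error $\epsilon$ then costs $\Theta(\mu\epsilon^{-1}\log m)$ stored examples.

For $\lambda=C\log m$, the sequences of Appendix A are polynomially conditioned. The cost for that class is therefore $\Theta(\mu\epsilon^{-1}\log\log m)$. Even there, it depends on the number of training examples.

## 6 Conclusion

A temporary memory of examples can replace the operator stored by IPL at a small loss of accuracy. In the range of Theorem 3, the least possible relative loss for linear learners is of order $\mu\log\lambda/k$. The lower bound also covers nonlinear finite learners. For both types, it excludes every constant-factor guarantee uniform in $m$ with $o(\mu^{3/2})$ examples and $o(\mu^2)$ bits.

Matching bounds are not proved for $k<C\mu\log^2m$ or $k>c\mu^2/\log m$. Nor is the exponent $3/2$ in Corollary 1 shown to be optimal.

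## Appendices

## A Proof of Theorem 1

In this appendix, matrix norms are Frobenius norms, and $\|\cdot\|_2$ is the root mean square over all randomness.

### A.1 Random input sequences

Let $L$ be the largest power of two with $4^L\le\lambda^{1/4}$, and let $h$ be the largest power of two with $h\le\mu/4$. Put
$$T=4^L,\qquad q=h/L,\qquad d=\mu-2h,\qquad N=2h\mu^2,$$
$$\chi=\frac{hL}{k},\qquad\epsilon=\min(\chi,\sqrt\chi),\qquad\omega=\frac\epsilon\chi,\qquad\sigma^2=\frac{10^4h}{\epsilon}.$$
With $C$ large and $c$ small in eq.(3), both $L$ and $\mu$ exceed any prescribed constant. We also have $L\le h$, $\sigma^2\le10^4k\le\mu^2$, $\chi=\Theta(\rho)$ and $\chi\le\min(\rho,L)$. Consequently,
$$\max\bigl(L^{-1/2},(1+\rho)^{-1/2}\bigr)\le\omega\le1,\qquad\epsilon\omega\le1. \tag{10}$$

Write $f=(u,\xi)\in\mathbb R^d\times\mathbb R^{2h}$. Divide the coordinates of $\xi$ into $2L$ groups of size $q$, two for each level $l=1,\dots,L$. Let $\Theta$ consist of $\mu^2$ stacked copies of a Hadamard matrix of order $2h$. Its entries are $\pm1$, and $\Theta^\top\Theta=NI$.

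There are $T$ *sweeps* of $N$ examples each. For $1\le j\le T/2^l$, the *phase* $w=(l,j)$ is the set of sweeps $s$ with $(j-1)2^l<s\le j2^l$. Thus $|w|=2^l$. The phase uses the first group of level $l$ when $j$ is odd and the second when $j$ is even. Let $\xi_w$ and $\Theta_w$ be the coordinates and columns belonging to that group.

Take independent standard Gaussian matrices $B_w\in\mathbb R^{q\times d}$ and $Z_s\in\mathbb R^{N\times d}$. The input sequence has three parts.

1. It starts with the $\mu$ standard basis vectors.
2. The sweeps follow. The inputs of sweep $s$ are defined by writing its output vector as
$$y^{(s)}=U_su+\sum_{w=(l,j)\ni s}L^j\Theta_w\xi_w+n^{(s)},\qquad U_s=\sum_{w\ni s}\Theta_wB_w+\sigma Z_s. \tag{11}$$
3. It ends with the $2h$ basis vectors for $\xi$, each multiplied by $M=2m^3L^T$.

The length is $\mu+NT+2h\le m$. Append zero inputs to reach length $m$.

**Lemma 1** *On an event $\mathcal E$ of probability at least $2/3$, the sequence is $\lambda$-admissible, all inputs have norm at most $M$, and*
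$$\operatorname{tr}V_m^{-1}\le\frac{d}{NT(\sigma^2+h/2)},\qquad\sigma^2\sum_s\|Z_s\|^2\le dNT\bar\sigma^2,$$
*where $\bar\sigma^2=\sigma^2+\min(\sigma^2,h/8)$.*

The lemmas are proved in Appendix C. When $\lambda=C\log m$, we have $M\le m^5$, as used in Section 5.

Suppose that, for every sequence in $\mathcal E$, the bound $E_fJ_G[\hat f_m]\le R\operatorname{tr}V_m^{-1}$ holds with probability at least $1/2$. It suffices to show that $R\ge1+c\epsilon$.

Let $\mathcal A$ be the event that both $\mathcal E$ and this bound hold. It depends only on the seed and the matrices $B_w,Z_s$, and its probability is $\alpha\ge1/3$. Let $\hat u$ be the $u$-part of $\hat f_m$, and put $e=1_{\mathcal A}(\hat u-u)$. Then
$$\|e\|_2^2\le\frac{\alpha Rd}{NT(\sigma^2+h/2)}. \tag{12}$$

### A.2 The score

Let $n^{(0)}$ be the noise on the first $d$ examples, and put
$$\zeta_w=(N|w|)^{-1/2}\Theta_w^\top\sum_{s\in w}n^{(s)}.$$
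Given the inputs, the gradient in $u$ of the joint log density of the target and outputs is
$$Q=n^{(0)}-u+\sum_w\sqrt{N|w|}\,B_w^\top\zeta_w+\sigma\sum_sZ_s^\top n^{(s)}.$$
It has mean zero given the matrices, the seed, $\xi$ and the outputs. Given only the matrices and the seed, $\langle u,Q\rangle$ has mean $-d$. Hence
$$E\langle e,Q\rangle=\alpha d. \tag{13}$$
This is the identity behind the van Trees inequality (Gill & Levit, 1995). We will replace $Q$ by a shorter random vector without changing eq.(13).

Let $\mathcal F_s$ be generated by the seed, all matrices $B_w,Z_{s'}$, the vector $u$, and the outputs through sweep $s$. The $\xi$-parts of the inputs are deterministic and have orthogonal columns. Given $\mathcal F_s$, the groups of $\xi$ are therefore independent isotropic Gaussians with deterministic precisions. Their conditional mean $\hat\xi(s)$ is a function of $\xi$ and the noise alone.

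Let $\hat\xi_w$ and $\pi_w$ be the conditional mean and precision of $\xi_w$ at the end of phase $w$. Put
$$\nu_w=\sqrt{\pi_w}\,(\hat\xi_w-\xi_w).$$
Let $w^-$ denote the previous use of the same group. For a first use, it denotes the initial examples, with precision 2. Phase $(l,j)$ adds $N2^lL^{2j}$ to the precision, so $\pi_w\ge L^2\pi_{w^-}$. The Gaussian update formula gives
$$\nu_w=a\nu_{w^-}+\sqrt{1-a^2}\,\zeta_w,\qquad a=\sqrt{\pi_{w^-}/\pi_w}\le1/L.$$
The vectors $\nu_{w^-}$ and $\zeta_w$ are independent standard Gaussians. Thus $\|\zeta_w-\nu_w\|_2^2\le2q/L^2$.

The $B_w$ are centered, mutually independent, and independent of all these vectors. Since $\sum_w|w|=LT$,
$$Q_1=\sum_w\sqrt{N|w|}\,B_w^\top(\zeta_w-\nu_w)\quad\text{satisfies}\quad\|Q_1\|_2^2\le\frac{2dNTh}{L^2}. \tag{14}$$

### A.3 What the memory retains

Call the phase $(l,j)$ *pending at $s$* if $s$ lies in the second half of the phase $(l,j+1)$.

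The phases pending at a given $s$ are disjoint. Indeed, if $(l,j)$ is pending, every pending phase of a lower level lies inside $(l,j+1)$. Also, the group of a pending phase $w$ has not been used since $w$ ended. So $\nu_w$ is standard Gaussian given $\mathcal F_s$.

Let $\mathcal G_s\subset\mathcal F_s$ be generated by the seed, $1_{\mathcal A}$, the $(k,b)$-memory after sweep $s$, the vectors $u$ and $\hat\xi(s)$, and all later inputs. For $w$ pending at $s$,
$$E[\nu_we^\top\mid\mathcal F_s]\ \text{ is }\mathcal G_s\text{-measurable}. \tag{15}$$
This is checked separately for the two types of learner.

- For a finite learner, $\hat u$ is a function of the seed, the memory and the later examples. The conditional law of $\xi$ and the later outputs depends only on $u$, $\hat\xi(s)$ and the later inputs.
- For a linear learner, the contribution of past outputs to $\hat u$ is $\mathcal F_s$-measurable, so it drops out. The coefficients of later outputs depend only on the seed, the memory and the later inputs. The conditional covariances of those outputs with $\nu_w$ are deterministic.

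Put $\hat B_w(s)=E[B_w\mid\mathcal G_s]$ and $\beta=\log\bigl(2^{b+1}(m+1)^k\bigr)$.

**Lemma 2** *For every $s$,*
$$\sum_{w\text{ pending at }s}\|\hat B_w(s)\|_2^2\le20\beta+\frac{8kdq}{\sigma^2}.$$

Let $\hat B_w$ be the average of $\hat B_w(s)$ over the $|w|/2$ sweeps at which $w$ is pending. For the last phase of each level, put $\hat B_w=B_w$. By eq.(15),
$$E\langle e,B_w^\top\nu_w\rangle=E\langle e,\hat B_w^\top\nu_w\rangle. \tag{16}$$

Define $Q_2=\sum_w\sqrt{N|w|}\,\hat B_w^\top\nu_w$. To bound it, put $s_w=\min(T,(j+1)2^l)$ for $w=(l,j)$. Then $\hat B_w$ is $\mathcal F_{s_w}$-measurable, and $\nu_w$ is standard Gaussian given $\mathcal F_{s_w}$.

For $s_w\le s_{w'}$, consider $E[\nu_w\nu_{w'}^\top\mid\mathcal F_{s_{w'}}]$. It vanishes if the two phases use different groups. If $w'$ is the $i$-th subsequent use of the same group, it equals $\sqrt{\pi_w/\pi_{w'}}\,I$, and this coefficient is at most $L^{-i}$. Summing the geometric series and applying Lemma 2 gives
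$$\|Q_2\|_2^2\le3N\sum_w|w|\,\|\hat B_w\|_2^2\le dNTh\Bigl(\frac{120\beta}{dh}+\frac{48k}{L\sigma^2}+\frac3{2^L}\Bigr). \tag{17}$$
The last term accounts for the last phase of each level.

### A.4 Completion of the proof

Let $\Pi$ be the orthogonal projection onto the range of $\Theta$, and put
$$Q_3=\sigma\sum_sZ_s^\top\Pi n^{(s)},\qquad Q_\perp=\sigma\sum_sZ_s^\top(I-\Pi)n^{(s)},$$
$$Q'=n^{(0)}-u+Q_1+Q_2+Q_3.$$
Eqs.(13) and (16) give $E\langle e,Q_\perp+Q'\rangle=\alpha d$.

We have $\|n^{(0)}-u\|_2^2=2d$ and $\|Q_3\|_2^2=2dTh\sigma^2$. Also $k/(L\sigma^2)=\omega/10^4$. Together with eqs.(14) and (17), these yield
$$\frac{\|Q'\|_2^2}{dNTh}\le4\Bigl(\frac2{NTh}+\frac2{L^2}+\frac{2\sigma^2}N+\frac3{2^L}+\frac{120\beta}{dh}+\frac{48\omega}{10^4}\Bigr)\le\frac\omega{24}. \tag{18}$$
Here the first four terms are $O(1/L)$, while $\omega\ge L^{-1/2}$. The fifth term is $O(c\omega)$ by eqs.(3) and (10).

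Given the matrices and the seed, $Q_\perp$ is orthogonal to $Q'$. For all terms except $Q_2$, this follows from independence. For $Q_2$, note that
$$(I-\Pi)n^{(s)}=(I-\Pi)(y^{(s)}-U_su).$$
This vector is $\mathcal F_{s_w}$-measurable when $s\le s_w$, and is fresh noise otherwise. So $\nu_w$ remains centered after conditioning on $\mathcal F_{s_w}$ and all these vectors.

By Lemma 1, eq.(18) and $\alpha\ge1/3$,
$$\|1_{\mathcal A}(Q_\perp+Q')\|_2^2\le\alpha dNT(\bar\sigma^2+h\omega/8).$$
The Cauchy–Schwarz inequality and eq.(12) now give
$$R\ge\frac{\sigma^2+h/2}{\bar\sigma^2+h\omega/8}\ge1+\frac{h/4}{2\sigma^2+h\omega/8}\ge1+\frac{\epsilon}{80001}.$$
Since $\chi=\Theta(\rho)$, the theorem follows. ∎

## B Proof of Theorem 2

**Lemma 3** *In dimension at most $m$, let $M_j$ be predictable operators with $0\preceq M_j\preceq\delta I$. Let $\kappa_j$ be adapted scalars with $|\kappa_j|\le2$ and conditional mean at most $-\gamma$, where $0<\gamma\le1$. The probability that some partial sum of $\sum_j\kappa_jM_j$ has an eigenvalue at least $a$ is at most $me^{-\gamma a/(4\delta)}$.*

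**Lemma 4** *The pilot's learning operators always satisfy $\bar X_tA_t=P_t$. With probability at least $1-1/(2m)$, for all $t\le m$,*
$$\tfrac14V_t\preceq W_t\preceq2V_t,\qquad\bar X_t\bar X_t^*\preceq8V_t^\dagger. \tag{19}$$

**(Proof of Theorem 2)** All stored weights, probabilities and numbers $\phi_i$ are powers of two with exponents of size $O(\log m)$. The real registers are $\bar f_t$ and $g_t$. The sum in eq.(7) involves only the new input and previously stored inputs. This proves the claim on memory.

Expanding eq.(7) gives $g_t-S_t\bar f_t=V_t(f_t-\bar f_t)+r_t$, where
$$r_t=\sum_{i\le s\le t}\bigl(v_i(s)-v_i(s-1)\bigr)\bigl(\bar f_s(x_i)-\bar f_t(x_i)\bigr)\psi_i. \tag{20}$$
Without noise, $\bar f_s=P_sf$, so both $r_t$ and $f_t-\bar f_t$ vanish. Hence $\hat X_tA_t=P_t$.

Fix a pilot seed for which eq.(19) holds. All $p_i(t)$ are then deterministic. For the analysis, let the two samples continue even if they overflow.

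Put $\tau_i(t)=\langle V_t^\dagger\psi_i,\psi_i\rangle$ for $t\ge i$. This is nonincreasing in $t$, and $\sum_{i\le t}\tau_i(t)\le\mu$. Eq.(19) gives $\tau_i(t)\le\hat\tau_i(t)\le8\tau_i(t)$. By eq.(6) and admissibility,
$$p_i(t)\ge\min(1,K\tau_i(t)),\qquad\sum_{i\le t}p_i(t)\le34K\mu. \tag{21}$$
Moreover, $\phi_i\le p_i(t)\le2\lambda\phi_i$ for $t\ge i$. Thus each $p_i$ decreases at most $\ell=2+\log_2\lambda$ times.

The processes $v_i$ are independent martingales, independent of the noise. Their increments have variance $1/p_i(s)-1/p_i(s-1)$. By eq.(19),
$$E_n\bigl(\bar f_s(x_i)-\bar f_t(x_i)\bigr)^2\le32\tau_i(s).$$
Whenever $p_i$ decreases at $s$, eq.(21) gives $\tau_i(s)/p_i(s)\le1/K$. Therefore
$$E[r_t\otimes r_t]\preceq\frac{32\ell}KV_t. \tag{22}$$

Work on $\mathcal R(V_t)$, and put $\Sigma_t=V_t^{-1/2}S_t'V_t^{-1/2}$. Then $E\Sigma_t=I$, and eq.(21) gives $E(\Sigma_t-I)^2\preceq I/K$. Two standard tail bounds are needed.

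- Consider a sum of independent positive operators of norm at most $1/K$, with mean $I$, in dimension at most $m$. It is at least $I/2$ except with probability $me^{-K/8}$ (Tropp, 2012). This applies to $\Sigma_t$ after its deterministic summands are split into small pieces.
- A sum of independent Bernoulli variables with mean at most $a$ exceeds $6a$ with probability at most $2^{-6a}$. We use $a=34K\mu$, for which $6a<k/4$.

Let $\Omega$ be the event that eq.(19) holds, no sample overflows, and $\Sigma_t\succeq I/2$ for all $t$. A union bound gives $P(\Omega)\ge1-1/m$.

On $\Omega$, eq.(8) becomes
$$V_t^{1/2}(\hat f_t-f_t)=(I-\Sigma_t^{-1})V_t^{1/2}(\bar f_t-f_t)+\Sigma_t^{-1}V_t^{-1/2}r_t.$$
When bounding the second moment of the right-hand side, the condition of no overflow may be dropped. The cross terms then vanish on averaging over the first sample.

By eqs.(1) and (19), $V_t^{1/2}(\bar f_t-f_t)$ has covariance at most $7I$. When $\Sigma_t\succeq I/2$,
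$$(I-\Sigma_t^{-1})^2\preceq4(\Sigma_t-I)^2,\qquad\Sigma_t^{-2}\preceq4I.$$
The two samples are independent, so eq.(22) bounds the second moment by $(28+128\ell)I/K$. Proposition 1 turns this into eq.(9). ∎

## C Proofs of lemmas

**(Proof of Lemma 1)** For $a\ge d$, the singular values of a standard Gaussian $a\times d$ matrix lie within $2\sqrt d$ of $\sqrt a$, except with probability $2e^{-d/2}$ (Davidson & Szarek, 2001).

Stack the matrices $U_s$ as $\Gamma+\sigma Z$, where $Z$ stacks the $Z_s$. We have
$$\Gamma^\top\Gamma=N\sum_w|w|B_w^\top B_w.$$
At each level the matrices $B_w$ have at least $h2^L/L$ rows in total. Apply the singular value bound at each level, to $Z$, and to the projection of $Z$ onto the range of $\Gamma$. With probability at least $2/3$, the following hold in operator norm:
$$\|\Gamma^\top\Gamma-NThI\|\le\frac{NTh}{16},\qquad\|Z^\top Z-NTI\|\le\frac{10NT}{\mu\sqrt T},\qquad\|\Gamma^\top Z\|\le3\sqrt{2NThd}.$$
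Since $\sigma^2\le\mu^2$ and $T$ is large, these imply the stated bound on the $Z_s$. They also show that $D=\sum_sU_s^\top U_s$ satisfies
$$NT(\sigma^2+3h/4)I\preceq D\preceq NT(\sigma^2+2h)I.$$

Before the third part of the sequence, the Gram matrix has trace at most $m^3L^T=M/2$. This bounds the input norms. The matrix $V_m$ has $u$-block $I+D$, its $\xi$-block is at least $M^2I$, and its off-diagonal block has norm at most $M/2$. Hence
$$V_m\succeq\operatorname{diag}\bigl(D,\tfrac34M^2I\bigr),$$
$$\operatorname{tr}V_m^{-1}\le\frac d{NT(\sigma^2+3h/4)}+\frac\mu{m^6}\le\frac d{NT(\sigma^2+h/2)}.$$
Finally, eq.(2) bounds the total leverage by
$$\mu+\mu\log(2M^2)\le\mu(8\log m+2T\log L)\le\lambda\mu.\qquad∎$$

**(Proof of Lemma 2)** Collect the pending matrices into one standard Gaussian vector $B$, and put $\hat B=E[B\mid\mathcal G_s]$. Let the *message* $J$ consist of $1_{\mathcal A}$, the bit string, and the positions of the stored examples. It takes at most $e^\beta$ values.

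For a fixed value $j$, let $\mathcal D_j$ consist of the following data:

- the seed, the target and all the noise;
- the matrices $B_w$ that are not pending, and the matrices $Z_{s'}$ with $s'>s$;
- the inputs at the positions listed in $j$.

On $\{J=j\}$, the vector $\hat B$ equals a function $\hat B_j$ of $\mathcal D_j$.

The pending phases are disjoint. After known terms are subtracted, each listed input therefore reveals at most one row of one pending $\Theta_wB_w$, with independent noise of variance $\sigma^2$. For fixed $j$, this is a Gaussian observation of $FB$, where $F$ is deterministic and $\|F\|^2\le kdq$.

Given $\mathcal D_j$, the vector $B$ is thus Gaussian with covariance at most $I$. Its conditional mean $b_j$ is a centered Gaussian vector with covariance $F^\top(FF^\top+\sigma^2I)^{-1}F$. This covariance is at most $I$ and has trace at most $kdq/\sigma^2$. Consequently,
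$$E\exp\Bigl(\langle B-b_j,\hat B_j\rangle-\tfrac12\|\hat B_j\|^2\Bigr)\le1,\qquad E\exp\Bigl(\tfrac14\|b_j\|^2-\frac{kdq}{2\sigma^2}\Bigr)\le1.$$

If $Ee^{Y_j}\le1$ for all $j$, then $EY_J\le\log\sum_jEe^{Y_j}\le\beta$, however $J$ is chosen. Apply this to both inequalities and use $E\langle B,\hat B\rangle=\|\hat B\|_2^2$. We obtain
$$\|b_J\|_2^2\le4\beta+\frac{2kdq}{\sigma^2},$$
$$\tfrac12\|\hat B\|_2^2\le\beta+E\langle b_J,\hat B\rangle\le\beta+\|b_J\|_2^2+\tfrac14\|\hat B\|_2^2.$$
Rearranging proves the lemma. ∎

**(Proof of Lemma 3)** We use the trace exponential method of Ahlswede and Winter (2002). Put $\theta=\gamma/(4\delta)$. For $0\le v\le\delta$, the conditional mean of $e^{\theta\kappa_jv}$ is at most $1-\gamma\theta v+4\theta^2v^2\le1$. So the conditional mean of $e^{\theta\kappa_jM_j}$ is at most $I$.

By the Golden–Thompson inequality, $\operatorname{tr}\exp(\theta\sum_{i\le j}\kappa_iM_i)$ is a nonnegative supermartingale. It starts at a value at most $m$, and its maximal inequality gives the claim. ∎

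**(Proof of Lemma 4)** The numbers $w_i\langle W^\dagger\psi_i,\psi_i\rangle$ sum to at most $\mu$. The one chosen in step 2 is therefore at most $\eta=2\mu/k<1$. In particular, deletions preserve the range of $W$, which is $\mathcal R(V_t)$ during step $t$.

With $W=W_{t-1}+\psi_t\otimes\psi_t$, eq.(5) says
$$W\bar f_t=W_{t-1}\bar f_{t-1}+y_t\psi_t.$$
Induction gives $\bar X_tA_t=P_t$. Taking the inner product with $\bar f_t$ and applying the Cauchy–Schwarz inequality gives
$$\langle W\bar f_t,\bar f_t\rangle\le\langle W_{t-1}\bar f_{t-1},\bar f_{t-1}\rangle+y_t^2. \tag{23}$$

Regard the current learning operator $\bar X$ as acting on $\mathbb R^m$. Let $\Delta$ be the projection onto the coordinates not yet seen, and put
$$Y=\bar X^*W\bar X+\Delta.$$
Initially $Y=I$. By eq.(23), step 1 does not increase $Y$.

Each action in step 2 adds $\kappa\,w_i(\bar X^*\psi_i)\otimes(\bar X^*\psi_i)$ to $Y$, where $\kappa=\pm1$ has conditional mean at most $-\gamma$. The operator multiplying $\kappa$ is at most $\eta Y$. Stop when $Y\preceq2I$ first fails, and apply Lemma 3 with $\delta=2\eta$. Except with probability $me^{-\gamma/(8\eta)}$, we have $Y\preceq2I$ throughout. During step $t$, this implies
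$$\bar X\bar X^*\preceq2W^\dagger,\qquad W=A_t^*\bar X_t^*W\bar X_tA_t\preceq2V_t. \tag{24}$$

It remains to bound $W$ from below. The probability that any input reaches the limit on doublings is at most $m^{-2}$. Introduce auxiliary weights $\tilde w_i$. They start at one, also for inputs that have not yet arrived. They are multiplied by $2(1+\gamma)/(1-\gamma)$ at a doubling and set to zero at a deletion. The choice of $\gamma$ gives $\tilde w_i\le2w_i$ for inputs that have arrived.

Fix $t$, and consider on $\mathcal R(V_t)$ the process
$$Y'=V_t^{-1/2}\Bigl(\sum_{i\le t}\tilde w_i\psi_i\otimes\psi_i\Bigr)V_t^{-1/2},$$
which starts at $I$. Stop it at the end of step $t$, or earlier if $Y\preceq2I$ fails or the limit on doublings is reached.

A toss during step $s\le t$ changes $-Y'$ by $\kappa M$, where $|\kappa|\le2$ and $\kappa$ has conditional mean $-\gamma$. The operator $M$ is positive, and eq.(24) gives
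$$\|M\|=\tilde w_i\langle V_t^\dagger\psi_i,\psi_i\rangle\le2w_i\langle V_s^\dagger\psi_i,\psi_i\rangle\le4\eta.$$
By Lemma 3, the stopped process stays above $I/2$ except with probability $me^{-\gamma/(32\eta)}$. If no failure occurs, then $W_t\succeq V_t/4$, and eq.(24) yields eq.(19).

The total failure probability over all $t$ is at most
$$m^{-2}+me^{-\gamma/(8\eta)}+m^2e^{-\gamma/(32\eta)}.$$
This is at most $1/(2m)$ when $k\ge C\mu\log^2m$. ∎
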